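\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\St}{\mathcal{S}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\off}[1]{\langle #1\rangle}

\title{PROPER SCORING AND SYMMETRY\\ ON VON NEUMANN ALGEBRAS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite quantum system a regret that satisfies sufficiency is proportional to information divergence. We prove this for every von Neumann algebra with at least three orthogonal states, including algebras that have neither density matrices nor entropy. It is enough that the regret is strictly local. We then determine when sufficiency can be replaced by the much weaker requirement of unitary invariance. For a non-trivial algebra with separable predual, all unitarily invariant regrets are proportional to information divergence if and only if the algebra is a factor of type III$_1$, the type met in quantum field theory and in infinite heat baths. The only regularity assumption is that the value of information is continuous.
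\end{abstract}

\section{INTRODUCTION}

A forecaster who is paid by a proper scoring rule solves a convex optimization problem \cite{McCarthy}. With three or more outcomes the logarithmic score is singled out by strict locality, and Jiao et al.\ \cite{Jiao} showed that it is also singled out by invariance under sufficient transformations. Harremo\"es \cite{H15,H17} extended these results to optimization problems on finite dimensional quantum systems. His proof diagonalizes a state and applies the classical result to the eigenvalues.

In thermodynamics the payoff is extracted energy, and the regret is $kT$ times information divergence. The explanation offered in \cite{H15} is that sufficient transformations can be approximated by reversible physical processes. The laws of motion only provide unitary transformations, however, and for matrices these are far too few, since even the Brier score is unitarily invariant. One would like to know how much reversibility it takes to force the logarithm. The right class of transformations for state spaces other than density matrices is raised as a problem in \cite{H15}, and the special role of energy extraction is left open in \cite{H20}.

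Heat baths and quantum fields are infinite systems, and their observables typically form a factor of type III$_1$ \cite{Haag}. Such an algebra has no trace and no pure normal states, so nothing can be diagonalized. Information divergence still exists \cite{Araki}. It has been characterized for matrix algebras \cite{Petz,Wilming}, for injective algebras \cite{Donald}, and recently by Longo \cite{Longo} for all von Neumann algebras. Longo considers a divergence that is given on all algebras at once, and his axioms include data processing and additivity under tensor products.

We work on a single algebra and assume neither of these two properties. First we describe optimization problems in a way that does not require a finite entropy. Next we show that strict locality leads to information divergence on any algebra with three orthogonal states (Theorem~\ref{thm:suff}). Finally we show that unitary invariance alone leads to information divergence exactly on factors of type III$_1$ (Theorem~\ref{thm:sym}), and we apply this to the mixing paradox. The longer proofs are placed in the appendix.

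\section{STATE SPACE}

Let $M$ be a von Neumann algebra. The state space $\St$ is the set of normal states with the norm topology. Two positive normal functionals are \emph{orthogonal} if their supports are orthogonal, and \emph{comparable} if each is dominated by a multiple of the other. A \emph{channel} is a map $\St\to\St$ induced by a normal unital completely positive map of $M$ into itself. States of a corner $eMe$ are identified with states of $M$ supported in the projection $e$.

We identify normal functionals with their densities in Haagerup's space $L^1(M)$. Then $a(x)=\tr(ax)$, where $\tr$ is defined on $L^1(M)$, and products like $u\rho u^*$ or $\rho^{1/2}x\rho^{1/2}$ can be handled as for matrices \cite{Hiai}. For faithful states $\alpha,\beta$ the relative modular operator $\Delta$ on $L^2(M)$ satisfies
\begin{equation}\label{eq:modular}
\Delta^{it}\xi=\beta^{it}\xi\alpha^{-it},\qquad \Delta^{1/2}x\alpha^{1/2}=\beta^{1/2}x\quad(x\in M).
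\end{equation}
If $\mu$ is the spectral measure of $\ln\Delta$ in the vector $\alpha^{1/2}$, then \emph{information divergence} (Araki's relative entropy) is
\begin{equation}\label{eq:araki}
D(\alpha\Vert\beta)=-\int\lambda\,d\mu(\lambda).
\end{equation}
It extends to all pairs of states and can be computed in any corner that carries both. We use the following facts from \cite[Ch.~5]{OP}. Information divergence is jointly convex and lower semicontinuous, and it does not increase under channels. It satisfies Pinsker's inequality $D(\rho\Vert\sigma)\ge\frac12\|\rho-\sigma\|^2$, and $D(\rho\Vert\sigma)\le\ln K$ if $\rho\le K\sigma$. For orthogonal states $D(\rho\Vert t\rho+(1-t)\sigma)=-\ln t$, and for a tracial state $D(y\tau\Vert\tau)=\tau(y\ln y)$. For a mixture $\bar\rho=\sum t_i\rho_i$ we have Donald's identity
\begin{equation}\label{eq:donald}
\sum t_iD(\rho_i\Vert\sigma)=\sum t_iD(\rho_i\Vert\bar\rho)+D(\bar\rho\Vert\sigma).
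\end{equation}

We also use the theorem of Connes and St{\o}rmer \cite{CS}: a factor $M\ne\mathbb C$ with separable predual is of type III$_1$ if and only if every unitary orbit $\{u\rho u^*\}$ is dense in $\St$.

\section{OPTIMIZATION}

The mean payoff of an action is affine in the state, so the optimal payoff is convex. We let $F:\St\to\mathbb R$ be any convex function. If $\rho$ and $\sigma$ are prepared with probabilities $t$ and $1-t$, then the gain from learning which one was prepared is the \emph{value of information}
\[
J_F(t;\rho,\sigma)=tF(\rho)+(1-t)F(\sigma)-F(t\rho+(1-t)\sigma).
\]

\begin{defn}
The \emph{regret} is $D_F(\rho,\sigma)=\lim_{t\downarrow0}J_F(t;\rho,\sigma)/t\in[0,\infty]$. The convex function $F$ is \emph{regular} if $J_F$ is continuous on $[0,1]\times\St\times\St$.
\end{defn}

This is the regret of \cite{H15} in the form given in \cite{H17}. It is a Bregman divergence when $F$ is differentiable, which we do not assume. Any continuous convex function is regular. We put the continuity requirement on $J_F$ because entropy is not continuous in infinite dimension. Let $h(t)=-t\ln t-(1-t)\ln(1-t)$.

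\begin{prop}\label{prop:basic}
The following statements hold.
\begin{enumerate}
\item For regular $F$ and $G$ we have $D_F=D_G$ if and only if $F-G$ is affine, that is, $J_F=J_G$.
\item If $F$ is convex and $J_F(t;\rho,\sigma)\le j(t)$, where $j$ is continuous and $j(0)=j(1)=0$, then $F$ is regular.
\item There is a regular function $F_0$ with $D_{F_0}(\rho,\sigma)=D(\rho\Vert\sigma)$. Its value of information is the Holevo quantity
\[
\chi(t;\rho,\sigma)=tD(\rho\Vert m)+(1-t)D(\sigma\Vert m),\qquad m=t\rho+(1-t)\sigma.
\]
For each state $\omega$ the function $F_0-D(\cdot\Vert\omega)$ is affine where it is finite.
\end{enumerate}
\end{prop}

Thus $F_0$ plays the role of minus entropy, or of free energy, also on algebras where entropy is undefined.

\section{SUFFICIENCY}

A channel $\Phi$ is \emph{sufficient} for two states if there is a channel $\Psi$ such that $\Psi\circ\Phi$ fixes both of them.

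\begin{defn}
The regret $D_F$
\begin{itemize}
\item is \emph{monotone} if $D_F(\Phi\rho,\Phi\sigma)\le D_F(\rho,\sigma)$ for every channel $\Phi$;
\item satisfies \emph{sufficiency} if $D_F(\Phi\rho,\Phi\sigma)=D_F(\rho,\sigma)$ whenever $\Phi$ is sufficient for $\rho$ and $\sigma$;
\item is \emph{strictly local} if there is a function $g$ such that $D_F(\rho,t\rho+(1-t)\sigma)=g(t)$ for all orthogonal $\rho,\sigma$ and $0<t<1$;
\item is \emph{symmetric} if $D_F(u\rho u^*,u\sigma u^*)=D_F(\rho,\sigma)$ for every unitary $u\in M$.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:suff}
Let $M$ be any von Neumann algebra with at least three mutually orthogonal states, and let $F$ be regular. The following conditions are equivalent.
\begin{enumerate}
\item $D_F$ is monotone.
\item $D_F$ satisfies sufficiency.
\item $D_F$ is strictly local.
\item There is a constant $c\ge0$ such that $D_F(\rho,\sigma)=c\cdot D(\rho\Vert\sigma)$ for all states.
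\end{enumerate}
\end{thm}

Here $0\cdot\infty=0$. The finite dimensional case is due to Harremo\"es \cite{H15,H17}. Symmetry is sufficiency restricted to the unitary channels. The next theorem tells when this small part of the condition implies all of it.

\begin{thm}\label{thm:sym}
Let $M\ne\mathbb C$ be a von Neumann algebra with separable predual. Every symmetric regret of a regular function is proportional to information divergence if and only if $M$ is a factor of type III$_1$.
\end{thm}

On such a factor symmetry therefore implies the data processing inequality. Both theorems rest on Theorem~\ref{thm:holevo} below, and we derive them as we go through the applications.

\section{APPLICATIONS}

\subsection{Statistics}

Suppose that a forecast gives probability $t$ to the true state and probability $1-t$ to an alternative that can be perfectly distinguished from it. Strict locality means that the loss depends only on $t$. The following lemma is the classical part of the argument, cf.\ \cite{Jiao,H15}.

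\begin{lem}\label{lem:local}
Sufficiency implies strict locality. If $F$ is regular, $D_F$ is strictly local, and there are three orthogonal states, then there is a constant $c\ge0$ such that $J_F(t;\rho,\sigma)=c\cdot h(t)$ for all orthogonal $\rho,\sigma$.
\end{lem}

\begin{proof}
Let $\rho,\sigma$ be orthogonal and let $p$ be the support of $\rho$. The channel
\begin{equation}\label{eq:prepare}
\omega\mapsto\omega(p)\rho'+\omega(1-p)\sigma'
\end{equation}
maps $\rho,\sigma$ to $\rho',\sigma'$. If $\rho',\sigma'$ are orthogonal, a channel of the same form maps them back. This proves the first claim.

Put $f(s)=F(s\rho+(1-s)\sigma)$. Then $g(s)=f(1)-f(s)-(1-s)f'_+(s)$, so
\[
J_F(t;\rho,\sigma)=(1-t)\int_0^t\frac{g(s)}{(1-s)^2}\,ds .
\]
This is a function $j(t)$ of $t$ alone, and $j(t)=j(1-t)$. Mixing three orthogonal states in two different orders gives
\begin{equation}\label{eq:fund}
j(x)+(1-x)\,j\Big(\frac y{1-x}\Big)=j(y)+(1-y)\,j\Big(\frac x{1-y}\Big).
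\end{equation}
The continuous symmetric solutions are the multiples of $h$ \cite{Tverberg}.
\end{proof}

\subsection{Information theory}

The Holevo quantity equals Shannon entropy when the signal states are orthogonal. It is the only value of information with this property.

\begin{thm}\label{thm:holevo}
Let $M$ be any von Neumann algebra, let $F$ be regular, and let $c\ge0$. If $J_F(t;\rho,\sigma)=c\cdot h(t)$ for all orthogonal states, then $J_F=c\cdot\chi$ for all states.
\end{thm}

For matrices the assumption is the mixing rule behind von Neumann's derivation of his entropy \cite{OP}, and it is also used as an axiom in \cite{Parzygnat}. For $c=0$ the theorem is a statement of Gleason type, related to an extension property that Sherman \cite{Sherman} studied without convexity. The proof is given in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:suff}]
The implications $4\Rightarrow1\Rightarrow2$ are immediate, and $2\Rightarrow3$ is part of Lemma~\ref{lem:local}. If 3 holds, then $F-cF_0$ is affine by Lemma~\ref{lem:local} and Theorem~\ref{thm:holevo}, and 4 follows.
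\end{proof}

Under data processing no continuity has to be assumed.

\begin{prop}
If there are three orthogonal states, then every convex function $F:\St\to\mathbb R$ with monotone regret is regular.
\end{prop}

\begin{proof}
For all but countably many $t$ the function $F$ is differentiable along the segment at $m=t\rho+(1-t)\sigma$, and then $J_F(t;\rho,\sigma)=tD_F(\rho,m)+(1-t)D_F(\sigma,m)$. The channels (\ref{eq:prepare}) therefore show that $J_F$ has a common value $j(t)$ on orthogonal pairs and that $J_F\le j$ on all pairs. The function $j$ is concave and symmetric and satisfies (\ref{eq:fund}). Letting $y\to0$ gives $(1-x)j(0+)=j(0+)$. Hence $j(0+)=0$, and Proposition~\ref{prop:basic} applies.
\end{proof}

\subsection{Statistical mechanics}

Let $F$ describe extractable energy. Suppose that any unitary $u$ can be applied at an energy cost that is affine in the state, and that this energy is returned when $u$ is undone. Then $F(u\rho u^*)-F(\rho)$ equals the cost, so the regret is symmetric. If the algebra is a factor of type III$_1$ and $F$ is regular, Theorem~\ref{thm:sym} gives
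\[
D_F(\rho,\sigma)=kT\cdot D(\rho\Vert\sigma),
\]
where the constant defines the temperature as in \cite{H15}. No other transformations need to be physically realizable. A different operational description of type III$_1$, also based on \cite{CS}, is given in \cite{Luijk} in terms of embezzlement of entanglement.

\begin{proof}[Proof of Theorem \ref{thm:sym}, if part]
Let $M$ be a factor of type III$_1$ and let $D_F$ be symmetric. By Proposition~\ref{prop:basic} the function $J_F$ is unitarily invariant. Consider two orthogonal pairs $\rho,\sigma$ and $\rho',\sigma'$. All projections other than $0$ and $1$ are unitarily equivalent, so we may assume that $\rho$ and $\rho'$ have the same support $p$. The corners $pMp$ and $(1-p)M(1-p)$ are factors of type III$_1$. By the Connes--St{\o}rmer theorem, unitaries that commute with $p$ bring the first pair arbitrarily close to the second. Continuity gives $J_F(t;\rho,\sigma)=J_F(t;\rho',\sigma')$ for all $t$. Hence $D_F$ is strictly local, and Theorem~\ref{thm:suff} applies.
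\end{proof}

The mixing paradox concerns two gases that can be told apart although no energy is gained by mixing them. In \cite{H15} it is asked which differences between gases can be converted into energy. We consider a system with finitely many superselection sectors.

\begin{thm}\label{thm:mix}
Let $M=M_1\oplus\dots\oplus M_n$, where the $M_i$ are factors of type III$_1$ with separable preduals. A regular function $F$ has symmetric regret if and only if, up to an affine function,
\[
F\Big(\sum p_i\rho_i\Big)=G(p_1,\dots,p_n)+\sum c_i\,p_i\,F_0(\rho_i).
\]
Here $\rho_i$ is a state of $M_i$, the function $G$ is convex, and $c_i\ge0$. Every continuous convex $G$ and all $c_i\ge0$ occur.
\end{thm}

\begin{proof}
Assume symmetry. For fixed $p$ the difference $F(\sum p_i\rho_i)-\sum p_iF(\rho_i)$ is a linear combination of values of $J_F$. It is therefore continuous and unitarily invariant in each $\rho_i$, so it equals a function $G(p)$ by the Connes--St{\o}rmer theorem. Clearly $G$ is convex. Now apply Theorem~\ref{thm:sym} to each $M_i$.

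Conversely, the value of information of the term $p_iF_0(\rho_i)$ is $q\cdot\chi(tp_i/q;\rho_i,\rho_i')$ with $q=tp_i+(1-t)p_i'$. This is non-negative and unitarily invariant, and it is continuous because $\chi$ is continuous and $\chi\le h$.
\end{proof}

Inside sector $i$ one bit is worth $c_i\ln2$, whatever property carries it. The value of knowing the sector is governed by $G$, and it is zero when $G$ is affine. So if the temperatures are positive, two perfectly distinguishable states can be worthless to distinguish only if they give different weights to the sectors.

\section{CONCLUSION}

The link between sufficiency, locality and the logarithm does not depend on eigenvalues. It holds on von Neumann algebras of every type. The amount of reversibility that is needed does depend on the algebra, and unitary transformations suffice exactly for factors of type III$_1$. This gives a reason why information divergence is unavoidable for infinite thermal systems, while finite problems in statistics or finance admit many symmetric regrets.

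We have not classified the symmetric regrets on factors of type III$_\lambda$ with $0\le\lambda<1$. We also do not know whether continuity of $J_F$ can be weakened to lower semicontinuity in Theorem~\ref{thm:sym}.

\newpage
\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:basic}}

1. Clearly $J_F$ determines $D_F$. Conversely, on any segment $F$ and $G$ have a common interior point of differentiability $\sigma$. The functions $F-D_F(\cdot,\sigma)$ and $G-D_G(\cdot,\sigma)$ are affine on the segment, and so is $F-G$ if $D_F=D_G$.

2. We use the method of Alicki and Fannes \cite{AF}. If $\|\rho-\rho'\|\le2\delta<2$, the Jordan decomposition of $\rho-\rho'$ gives states $\omega,\omega'$ with
\begin{equation}\label{eq:af}
\tilde\rho:=(1-\delta)\rho+\delta\omega=(1-\delta)\rho'+\delta\omega'.
\end{equation}
Define $\tilde\sigma=(1-\delta)\sigma+\delta\nu$ in the same way when $\|\sigma-\sigma'\|\le2\delta$. Applying $0\le J_F(\delta;\cdot,\cdot)\le j(\delta)$ three times we get
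\[
|J_F(t;\tilde\rho,\tilde\sigma)-(1-\delta)J_F(t;\rho,\sigma)-\delta J_F(t;\omega,\nu)|\le j(\delta).
\]
Hence $|J_F(t;\rho,\sigma)-J_F(t;\rho',\sigma')|\le2j(\delta)+2\delta\max j$. As a function of $t$, $J_F$ is concave and lies between $0$ and $j$, so it is continuous.

3. Let $r$ be a finitely supported real function on $\St$ with $\sum r(\rho)\rho=0$. Put $\ell(r)=\sum r(\rho)D(\rho\Vert\omega)$, where $\omega$ is any state that makes the terms finite, for instance the average of the states involved. The positive and negative parts of $r$ have the same mass and the same barycenter, so by (\ref{eq:donald}) the value does not depend on $\omega$. Thus $\ell$ is linear. Extend it linearly to all finitely supported functions and put $F_0(\rho)=\ell(\delta_\rho)$.

Then $F_0-D(\cdot\Vert\omega)$ is affine where it is finite, and $J_{F_0}=\chi$. Since $0\le\chi\le h$, the function $F_0$ is convex and regular. By (\ref{eq:donald}) we have $D(\rho\Vert m)\le\chi/t\le D(\rho\Vert\sigma)$, and lower semicontinuity gives $D_{F_0}(\rho,\sigma)=D(\rho\Vert\sigma)$.

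\subsection*{Proof of Theorem \ref{thm:holevo}}

There are two main steps. A first order calculation gives symmetry (Lemma~\ref{lem:first}), and a second order calculation identifies the regret (Lemma~\ref{lem:second}). Both use Connes' device of placing two states on the diagonal of a $2\times2$ matrix. The first step is modeled on Putnam's theorem that the ranges of all translates of a normal operator have trivial intersection \cite{Putnam}. The second adapts the derivation of the KMS condition from passivity \cite{PW,DC} to a situation where no dynamics is given.

Extend $F$ to positive functionals by $F(0)=0$ and $F(s\rho)=sF(\rho)+cs\ln s$. The extension is convex, and its gap $tF(a)+(1-t)F(b)-F(ta+(1-t)b)$ is norm continuous at non-zero $a,b$. The assumption of the theorem gives
\begin{equation}\label{eq:add}
F(a+b)=F(a)+F(b)\ \text{ for }a\perp b,\qquad F(sa)=sF(a)+c\,a(1)\,s\ln s.
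\end{equation}
We may subtract any real linear functional from $F$, continuous or not, without affecting these properties or $J_F$.

Fix a positive functional $\omega\ne0$. Let $E$ be the Banach space of self-adjoint functionals $\eta$ with $-K\omega\le\eta\le K\omega$ for some $K$, normed by the least such $K$. The functionals comparable with $\omega$ form an open cone $U\subset E$. We write $\eta_n\wto\eta$ if the sequence is bounded in $E$ and converges in the norm of $L^1(M)$. A function on $E$ or $U$ is \emph{tame} if it is continuous along such sequences. The tame linear functionals form a norm closed subspace of $E^*$. These notions do not change when $\omega$ is replaced by a comparable functional.

\begin{lem}\label{lem:tame}
After subtraction of a linear functional, $F$ is tame on $U$. It is then locally Lipschitz on $U$ and has subgradients in $E^*$ at every point. If $H_n$ are subgradients at points $a_n$ of a compact subset of $U$ and $\eta_n\wto0$, then $H_n(\eta_n)\to0$. In particular all subgradients are tame.
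\end{lem}

\begin{proof}
By the Hahn--Banach theorem we can subtract a linear functional so that $F\ge F(\omega)$ on $U$. If $\eta_n\wto0$ and $\|\eta_n\|_E<1$, then
\[
0\le F(\omega+\eta_n)-F(\omega)\le F(\omega+\eta_n)+F(\omega-\eta_n)-2F(\omega)\to0 .
\]
Let $a_n\wto a$ in $U$. Choose $t>0$ so small that $b=(\omega-ta)/(1-t)\in U$ and $t\|a_n-a\|_E<1$. We have just seen that $F(ta_n+(1-t)b)\to F(\omega)$, so continuity of the gap gives $F(a_n)\to F(a)$.

In particular $F$ is continuous for the norm of $E$, hence locally Lipschitz and subdifferentiable. For the last claim we may pass to a subsequence along which $a_n$ converges. For small $t>0$ we then have $\pm tH_n(\eta_n)\le F(a_n\pm t\eta_n)-F(a_n)\to0$.
\end{proof}

\begin{lem}\label{lem:trace}
Let $e$ be the support of $\omega$, and let $C$ be a von Neumann subalgebra of $eMe$ whose elements commute with $\omega$. There is a linear functional $L$ such that $F(y\omega)=L(y)+c\,\omega(y\ln y)$ for every positive $y\in C$ that is invertible or has finite spectrum.
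\end{lem}

\begin{proof}
We may assume that $F$ is tame. Let $y=\sum\lambda_ip_i$ be self-adjoint with finite spectrum. By (\ref{eq:add}) the directional derivative of $F$ is
\[
F'(\omega;y\omega)=\sum\lambda_iF(p_i\omega)+c\,\omega(y).
\]
This is odd in $y$. By continuity $F'(\omega;y\omega)$ is odd for all self-adjoint $y\in C$. It is also sublinear, and hence linear. Put $L(y)=F'(\omega;y\omega)-c\,\omega(y)$. The formula follows from (\ref{eq:add}) if the spectrum is finite, and by continuity if $y$ is invertible.
\end{proof}

Now consider a corner of $M$ of the form $M_2(N)$, and let $\alpha,\beta$ be comparable faithful states of $N$. Such pairs are dense among all pairs of states of $N$, as one sees by mixing $\rho$ and $\sigma$ with a small amount of $(\rho+\sigma+\alpha)/3$. We take $\omega=\alpha\oplus\alpha$ and make $F$ tame on $U$.

Comparability means that $\beta^{1/2}=\alpha^{1/2}z$ with $z\in N$ invertible. The space $E$ consists of the self-adjoint matrices with entries in
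\[
V=\alpha^{1/2}N\alpha^{1/2}=\beta^{1/2}N\alpha^{1/2}.
\]
For $\xi\in V$, $x\in N$ and $s>0$ put
\[
\off{\xi}=\begin{pmatrix}0&\xi^*\\ \xi&0\end{pmatrix},\qquad
X(x)=\begin{pmatrix}0&-x^*\\ x&0\end{pmatrix},\qquad
\sigma_s=\begin{pmatrix}\alpha&0\\0&s\beta\end{pmatrix}.
\]
Then $[X(x),\sigma_s]=\off{x\alpha-s\beta x}$. We transfer the norm and the convergence $\wto$ to $V$ by the map $\xi\mapsto\off\xi$. The norm of $\beta^{1/2}y\alpha^{1/2}$ is equivalent to $\|y\|$.

Let $N_0$ be the set of $x\in N$ for which $x\alpha x^*$ and $x^*\alpha x$ are dominated by multiples of $\alpha$. It does not change when $\alpha$ is replaced by a comparable state. Equivalently, $x\alpha^{1/2}=\alpha^{1/2}x'$ and $\alpha^{1/2}x=x''\alpha^{1/2}$ for some $x',x''\in N$. With the norm $\max(\|x\|,\|x'\|,\|x''\|)$ it is a unital Banach $*$-algebra. The space $V$ is a Banach $N_0$-bimodule, and the module operations preserve $\wto$. Unitaries in $M_2(N_0)$ map $U$ onto $U$.

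A \emph{test function} is a real smooth function $g(\lambda)=\int\hat g(t)e^{it\lambda}dt$ with compact support. For $y$ in $N$, $L^2(N)$ or $L^1(N)$ put
\[
g\cdot y=\int\hat g(t)\,\beta^{it}y\alpha^{-it}\,dt .
\]
This operation has norm at most $\|\hat g\|_1$, and $f\cdot(g\cdot y)=(fg)\cdot y$. It commutes with multiplication by $\beta^{1/2}$ from the left and by $\alpha^{1/2}$ from the right, so it preserves $V$ and $\wto$. On $L^2(N)$ it equals $g(\ln\Delta)$. By (\ref{eq:modular}), for $x\in N$,
\begin{equation}\label{eq:shift}
\beta^{1/2}(g\cdot x)=\big((e^{\lambda/2}g)\cdot x\big)\alpha^{1/2},\qquad
\beta(g\cdot x)=\big((e^{\lambda}g)\cdot x\big)\alpha .
\end{equation}
Hence $g\cdot x\in N_0$. If $g$ is supported in a fixed interval, then $\|\hat g\|_1$ and the norm of $g\cdot x$ in $N_0$ are $O(\|g\|_{C^2})$.

Fix a test function $\kappa$ that equals $1$ near $0$, and put $\kappa_n(\lambda)=\kappa(\lambda/n)$. The functions $\hat\kappa_n$ form a bounded approximate identity, so
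\begin{equation}\label{eq:approx}
\kappa_n\cdot\xi\wto\xi\qquad(\xi\in V).
\end{equation}

\begin{lem}\label{lem:first}
Let $P_\pm$ be the projections onto the vectors $(1,\pm1)$ in $\mathbb C^2$. Then $\varphi(\rho)=F(P_+\otimes\rho)-F(P_-\otimes\rho)$ is affine on the states of $N$.
\end{lem}

\begin{proof}
\emph{Step 1.} Let $x\in N_0$ and $u_t=\exp(tX(x))$. The curve $u_t\sigma_su_t^*$ is smooth in $U$. The right derivative of $F$ along it at $t=0$ is $F'(\sigma_s;\off{x\alpha-s\beta x})$, which is sublinear in $x$. By (\ref{eq:add}),
\[
F(u_t\sigma_su_t^*)=F(u_t(\alpha\oplus0)u_t^*)+sF(u_t(0\oplus\beta)u_t^*)+cs\ln s.
\]
Using two values of $s$ we see that the two values of $F$ on the right have right derivatives $A(x)$ and $B(x)$ at $t=0$. Note that $A$ does not depend on $\beta$.

Suppose that $x$ is unitary. Let $w=1\oplus x$ and let $P_t$ be the projection onto $(\cos t,\sin t)$. Then
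\[
u_t(\alpha\oplus0)u_t^*=w(P_t\otimes\alpha)w^*,\qquad
u_t(0\oplus\beta)u_t^*=w\big((1-P_t)\otimes x^*\beta x\big)w^* .
\]
Apply Lemma~\ref{lem:trace} to $C=w(M_2(\mathbb C)\otimes1)w^*$ and the functionals $w(1\otimes\alpha)w^*$ and $w(1\otimes x^*\beta x)w^*$. It shows that $F$ is linear in $P_t$ on the first curve and in $1-P_t$ on the second. So the derivatives are two-sided, and our sublinear function is odd on unitaries. Since $P_t$ has derivative $P_+-P_-$ at $0$, we also get $B(1)=-\varphi(\beta)$.

The unitaries span $N_0$ over $\mathbb R$, because a small self-adjoint $x$ is the average of $x\pm i(1-x^2)^{1/2}$. A sublinear function that is odd on a spanning set is linear. Hence any subgradient $H_s$ at $\sigma_s$ satisfies
\begin{equation}\label{eq:AB}
H_s\off{x\alpha-s\beta x}=A(x)+sB(x)\qquad(x\in N_0).
\end{equation}
Taking $s=1,2$ we see that $A$ and $B$ are real linear and that
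\begin{equation}\label{eq:ABtame}
x_n\alpha\wto x\alpha,\ \ \beta x_n\wto\beta x\quad\Longrightarrow\quad A(x_n)\to A(x),\ \ B(x_n)\to B(x).
\end{equation}

\emph{Step 2.} Fix $x\in N_0$. Write $A[g]=A(g\cdot x)$, $B[g]=B(g\cdot x)$ and $H_s[g]=H_s\off{(g\cdot x)\alpha}$. By (\ref{eq:shift}) and (\ref{eq:AB}),
\begin{equation}\label{eq:Z}
(H_s-A)[(1-se^\lambda)g]=sZ[g],\qquad\text{where } Z[g]=A[e^\lambda g]+B[g].
\end{equation}
We claim that $Z=0$. Choose a test function $\psi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(\lambda-j)=1$. Put $s_{nj}=e^{-j/n}$ and
\[
f_{nj}(\lambda)=n(1-s_{nj}e^\lambda)\,\psi(n\lambda-j)\,g(\lambda).
\]
Then
\begin{equation}\label{eq:sum}
Z[g]=\frac1n\sum_js_{nj}^{-1}(H_{s_{nj}}-A)[f_{nj}].
\end{equation}
Only $O(n)$ of the functions $f_{nj}$ are non-zero, and for these $s_{nj}$ stays in a compact subset of $(0,\infty)$.

In the variable $n\lambda-j$ the functions $e^{\pm\lambda/2}f_{nj}$ are supported in $[-1,1]$ and uniformly bounded in $C^2$. The norm $\|\hat f\|_1$ is invariant under affine changes of variable. Therefore the elements
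\[
(f_{nj}\cdot x)\alpha=\beta^{1/2}\big((e^{-\lambda/2}f_{nj})\cdot x\big)\alpha^{1/2},\qquad
\beta(f_{nj}\cdot x)=\beta^{1/2}\big((e^{\lambda/2}f_{nj})\cdot x\big)\alpha^{1/2}
\]
are uniformly bounded in $V$, and the terms of the sum in (\ref{eq:sum}) are uniformly bounded.

Let $\nu$ be the spectral measure of $\ln\Delta$ in the vector $x\alpha^{1/2}$, and let $I_{nj}=(\frac{j-1}n,\frac{j+1}n)$. By H\"older's inequality the two elements above have $L^1$-norm $O(\nu(I_{nj})^{1/2})$. Since $\sum_j\nu(I_{nj})\le2\nu(\mathbb R)$, we have $\nu(I_{nj})\le n^{-1/2}$ for all but $O(n^{1/2})$ indices $j$. The terms that satisfy this bound tend to $0$ uniformly, by Lemma~\ref{lem:tame} and (\ref{eq:ABtame}) applied to an arbitrary choice of one such term for each $n$. So the right side of (\ref{eq:sum}) tends to $0$, and $Z[g]=0$.

It now follows from (\ref{eq:Z}) that $H_s[g]=A[g]$ whenever $g$ vanishes near $-\ln s$.

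\emph{Step 3.} Choose $s$ with $-\ln s$ outside the support of $\kappa$. Define a tame real linear functional on $V$ by
\[
\Lambda(\xi)=H_1\off{\xi-\kappa\cdot\xi}+H_s\off{\kappa\cdot\xi}.
\]
For $x\in N_0$ and any test function $g$, Step 2 gives
\begin{align*}
\Lambda((g\cdot x)\alpha)&=H_1[(1-\kappa)g]+H_s[\kappa g]=A[g],\\
\Lambda(\beta(g\cdot x))&=A[e^\lambda g]=-B[g].
\end{align*}
Take $g=\kappa_n$ and use (\ref{eq:approx}) and (\ref{eq:ABtame}). We get $\Lambda(x\alpha)=A(x)$ and $\Lambda(\beta x)=-B(x)$ for all $x\in N_0$.

By (\ref{eq:shift}) we have $\kappa_n\cdot\xi\in N_0\alpha$ for every $\xi\in V$. So the tame functional $\Lambda$ is determined by $A$, and therefore it does not depend on $\beta$. Hence $\varphi(\beta)=-B(1)=\Lambda(\beta)$ is affine on the states comparable with $\alpha$. The gap of $\varphi$ is a difference of two values of $J_F$. It is continuous and vanishes on a dense set of pairs, so it vanishes everywhere.
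\end{proof}

\begin{lem}\label{lem:second}
Assume that $J_F$ is unitarily invariant on $M_2(N)$. Then $\rho\mapsto(F-cF_0)(\rho\oplus0)$ is affine on the states of $N$.
\end{lem}

\begin{proof}
\emph{Step 1.} For a unitary $u\in M_2(N_0)$ put $b_u(a)=F(a)-F(u^*au)$. This function is positively homogeneous, and it is affine on states by assumption. So it defines a linear functional on $E$, which is tame because $F$ is. We have
\begin{equation}\label{eq:cocycle}
b_{uv}=b_u+b_v(u^*\,\cdot\,u).
\end{equation}
Since $F$ is bounded near $\omega$, the norm $\|b_u\|$ is bounded for $u$ near $1$.

Below $X$ and $Y$ are skew-adjoint elements of $M_2(N_0)$. By (\ref{eq:cocycle}), $b_{e^{nX}}$ is the sum of the functionals $b_{e^X}(e^{-jX}\,\cdot\,e^{jX})$ for $0\le j<n$. If $n\|X\|$ is below a small constant, each of them is within $\frac12\|b_{e^X}\|$ of $b_{e^X}$, so $n\|b_{e^X}\|\le2\|b_{e^{nX}}\|$. Every unitary near $1$ is an exponential, and we conclude that $\|b_u\|=O(\|u-1\|)$. By (\ref{eq:cocycle}) the map $u\mapsto b_u$ is then norm continuous, and near $0$
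\[
b_{e^{X+Y}}=b_{e^X}+b_{e^Y}+O(\|X\|^2+\|Y\|^2).
\]
It follows that $d(X)=\lim2^nb_{\exp(2^{-n}X)}$ exists in norm, that $d$ is bounded and real linear, and that $b_{e^X}=d(X)+O(\|X\|^2)$. Each $d(X)$ is tame.

We subtract from $F$ the average of $b_u$ over the compact group of scalar unitary $2\times2$ matrices. This average is tame, so everything above remains true. Now $F$ is invariant under that group on the positive elements of $E$. In particular $d(X(1))=0$.

\emph{Step 2.} Let $H$ be a subgradient at $\sigma\in U$, and put $\gamma(X)=e^X\sigma e^{-X}$. By the definition of $b_u$, the functional
\[
H^X=H(e^{-X}\,\cdot\,e^X)+b_{e^X}
\]
is a subgradient at $\gamma(X)$. It is continuous in $X$, and
\[
H^X-H=d_H(X)+O(\|X\|^2),\qquad d_H(X)(\eta)=d(X)(\eta)-H([X,\eta]).
\]
The function $W(X)=(F-H)(\gamma(X))$ has a minimum at $0$. The difference $W(X')-W(X)$ lies between the values of $H^X-H$ and $H^{X'}-H$ at $\gamma(X')-\gamma(X)$. Hence $W$ is differentiable, with
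\[
W'(X)Y=(H^X-H)(\gamma'(X)Y)=d_H(X)([Y,\sigma])+O(\|X\|^2\|Y\|).
\]
So $d_H(X)([Y,\sigma])$ is the second Fr\'echet derivative of $W$ at $0$. This form is therefore symmetric and positive semidefinite.

\emph{Step 3.} For $a$ comparable with $\alpha$ put $F_N(a)=F(a\oplus0)=F(0\oplus a)=\frac12F(a\oplus a)$. Let $L_\alpha$ and $L_\beta$ be any subgradients of $F_N$ at $\alpha$ and $\beta$. For $a\in U$, convexity and invariance under $1\oplus(-1)$ give $F(a)\ge F_N(a_{11})+F_N(a_{22})$. Together with (\ref{eq:add}) this shows that
\[
H_s(\eta)=L_\alpha(\eta_{11})+L_\beta(\eta_{22})+c\ln s\;\eta_{22}(1)
\]
is a subgradient of $F$ at $\sigma_s$.

For $x\in N_0$ and $\xi\in V$ put $\Theta(x,\xi)=\frac12d_{H_1}(X(x))\off\xi$. This form is bounded and real bilinear, and it is tame in $\xi$. We have
\[
[X(x),\off\xi]=(-x^*\xi-\xi^*x)\oplus(x\xi^*+\xi x^*).
\]
Hence
\begin{equation}\label{eq:one}
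\Theta(1,\alpha)=L_\alpha(\alpha)-L_\beta(\alpha).
\end{equation}
Step 2, applied to $H_s$, shows that for every $s>0$ the form
\begin{equation}\label{eq:Q}
\Theta(x,y\alpha-s\beta y)-c\ln s\;\mathrm{Re}\tr\big((y\alpha-s\beta y)x^*\big)
\end{equation}
is symmetric and positive semidefinite in $x,y\in N_0$. The trace term is symmetric by itself, so both $\Theta(x,y\alpha)$ and $\Theta(x,\beta y)$ are symmetric.

\emph{Step 4.} For test functions put $\theta(f,g)=\Theta(f\cdot1,(g\cdot1)\alpha)$. By Step 3 and (\ref{eq:shift}), the form $\theta$ is symmetric and $\theta(e^\lambda f,g)=\theta(f,e^\lambda g)$. Polynomials in $e^\lambda$ are dense in $C^2$ on bounded intervals. Hence
\begin{equation}\label{eq:module}
\theta(qf,g)=\theta(f,qg)\qquad\text{for every real smooth }q.
\end{equation}
With $\mu$ as in (\ref{eq:araki}) we have $\tr((g\cdot1)\alpha(f\cdot1)^*)=\int fg\,d\mu$. Positivity of (\ref{eq:Q}) therefore gives
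\[
\theta(f,(1-se^\lambda)f)\ge c\ln s\int(1-se^\lambda)f^2\,d\mu .
\]
Let $g$ be supported in an open interval $(r,r')$. Take $f=|1-se^\lambda|^{-1/2}g$, first with $s=e^{-r'}$ and then with $s=e^{-r}$. On the support of $g$ the factor $1-se^\lambda$ is positive in the first case and negative in the second. By (\ref{eq:module}),
\[
-cr'\int g^2\,d\mu\le\theta(g,g)\le-cr\int g^2\,d\mu .
\]
For a general test function we have $\theta(g,g)=\sum\theta(\psi_jg,\psi_jg)$, where $\sum\psi_j^2=1$ is a locally finite smooth partition with arbitrarily short supports. Hence $\theta(g,g)=-c\int\lambda g^2\,d\mu$, and by polarization
\[
\theta(f,g)=-c\int\lambda fg\,d\mu .
\]

Symmetry, tameness and (\ref{eq:approx}) now give
\[
\Theta(1,(f\cdot1)\alpha)=\Theta(f\cdot1,\alpha)=\lim_n\theta(f,\kappa_n)=-c\int\lambda f\,d\mu .
\]
The function $\lambda$ is $\mu$-integrable, since $\int e^\lambda d\mu=1$ and $D(\alpha\Vert\beta)<\infty$. Taking $f=\kappa_n$ and using tameness once more, we obtain $\Theta(1,\alpha)=cD(\alpha\Vert\beta)$.

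Differentiating $F_N(s\alpha)$ at $s=1$ gives $L_\alpha(\alpha)=F_N(\alpha)+c$. So (\ref{eq:one}) becomes
\[
F_N(\alpha)=cD(\alpha\Vert\beta)+L_\beta(\alpha)-c .
\]
The linear functionals subtracted from $F$ can be kept fixed while $\alpha$ runs through the states comparable with $\beta$, because $U$ does not change. Keeping $L_\beta$ fixed as well, we see that $F_N-cD(\cdot\Vert\beta)$ is affine on these states. Thus $J_F=c\chi$ on comparable faithful pairs of states of $N$, and by continuity on all pairs.
\end{proof}

We can now finish the proof. Extend $F_0$ to positive functionals in the same way as $F$, with $1$ in place of $c$. Then $F-cF_0$ is positively homogeneous and additive on orthogonal pairs. It is therefore enough to treat the finite and the properly infinite central summand of $M$ separately.

Let $M$ be finite and let $\rho,\sigma$ be states. Composing $(\rho+\sigma)/2$ with the center valued trace gives a tracial state $\tau$ whose support $e$ carries both states. By Lemma~\ref{lem:trace}, $F-cD(\cdot\Vert\tau)$ is affine on the states $y\tau$ with $y$ invertible in $eM$. These are dense among the states of $eM$, so $J_F(t;\rho,\sigma)=c\chi(t;\rho,\sigma)$.

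Let $M$ be properly infinite. First let $p$ be the support of a state, and let $v$ be a partial isometry with $v^*v=p$ and $vv^*\perp p$. We can identify the corner of $p+vv^*$ with $M_2(pMp)$ in such a way that a state $\rho$ of $pMp$ becomes $P_+\otimes\rho$ and $v\rho v^*$ becomes $P_-\otimes\rho$. Lemma~\ref{lem:first} gives
\[
J_F(t;v\rho v^*,v\sigma v^*)=J_F(t;\rho,\sigma)
\]
for states of $pMp$. The same holds with $vu$ in place of $v$ for any unitary $u\in pMp$. So $J_F$ is unitarily invariant on $pMp$.

Write $M\cong M\bar\otimes B(\ell^2)$. Any pair of states can be approximated by pairs $\rho,\sigma$ supported in $1\otimes q$ with $q$ of finite rank. The support $e$ of $\rho+\sigma$ is then one of four mutually orthogonal equivalent projections. Put $N=eMe$. The projection $e$ and one of its copies span a corner $M_2(N)$, and the other two copies show that $J_F$ is unitarily invariant on this corner. Lemma~\ref{lem:second} gives $J_F(t;\rho,\sigma)=c\chi(t;\rho,\sigma)$. By continuity this holds for all pairs.

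\subsection*{Proof of Theorem \ref{thm:sym}, only if part}

Information divergence is unbounded, so a bounded non-zero regret is not proportional to it. If $M$ has a non-trivial central projection $z$, then $F(\rho)=\rho(z)^2$ gives such a regret, and it is symmetric. If $M$ is a matrix algebra we use $F(\rho)=\tr\rho^2$.

Let $M$ be an infinite dimensional factor that is not of type III$_1$. By the Connes--St{\o}rmer theorem some unitary orbit $O\subset\St$ is not dense. Put
\[
R(\rho)=\inf_{\sigma\in\St}\big(D(\rho\Vert\sigma)+\dist(\sigma,O)\big),\qquad F=F_0-R .
\]
The function $R$ is unitarily invariant and $0\le R\le2$. It vanishes on $O$, and by Pinsker's inequality it is positive outside the closure of $O$. So $R$ is not constant.

For $m=t\rho_1+(1-t)\rho_2$, Donald's identity gives
\[
tR(\rho_1)+(1-t)R(\rho_2)\le\chi(t;\rho_1,\rho_2)+R(m),
\]
so $F$ is convex. To see that $R$ is continuous, take $\rho,\rho'$ as in (\ref{eq:af}), and for a state $\sigma$ put $\sigma'=(1-\delta)\sigma+\delta\omega$. By (\ref{eq:donald}) and joint convexity,
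\[
(1-\delta)D(\rho'\Vert\sigma')\le h(\delta)+D(\tilde\rho\Vert\sigma')\le h(\delta)+(1-\delta)D(\rho\Vert\sigma).
\]
Hence $R(\rho')\le R(\rho)+h(\delta)/(1-\delta)+2\delta$. Thus $F$ is regular, and $D_F$ is symmetric.

Suppose that $D_F=c\cdot D(\cdot\Vert\cdot)$. Then $(1-c)F_0-R$ is affine. The uniform mixture of $n$ orthogonal states gives $|1-c|\ln n\le2$ for every $n$. So $c=1$ and $R$ is affine. A bounded affine function on $\St$ is given by an element of $M$. This element commutes with all unitaries and is therefore a scalar. Then $R$ is constant, which is a contradiction.

\end{document}
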